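# A Lower Bound for Self-Adaptive Parameter Rules in the Over-Relaxed Projection and Contraction Method

Claude

*Autonomous unpublished manuscript*

**Abstract—**We study how much the projection and contraction method for symmetric positive definite linear variational inequalities can gain from adapting its parameter. Let the relaxation factor lie in $(1,2)$ and let $\kappa$ be the condition number. For each $\kappa$ we construct one bound-constrained problem, of dimension $O(\kappa)$, on which every parameter sequence that grows by at most a fixed factor per iteration needs $\kappa^{1-o(1)}$ iterations to halve the residual. This holds even if the sequence is chosen with full knowledge of the problem, and the exponent is sharp. Without constraints, the same class of sequences attains $O(\sqrt\kappa)$ in exact arithmetic. If jumps of size polynomial in $\kappa$ are allowed, a new self-adaptive rule that uses bounds on the spectrum attains $O(\kappa^{0.904})$ on every closed convex set.

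**Keywords—**Symmetric linear variational inequalities, Projection and contraction method, Self-adaptive rule, Lower complexity bound.

## 1. INTRODUCTION

Given a nonempty closed convex set $\Omega\subset\mathbb R^n$, a symmetric matrix $H$ and a vector $c$, we seek $x^*\in\Omega$ with

$$(x-x^*)^T(Hx^*+c)\ge0,\quad\forall x\in\Omega.\tag{1}$$

The solutions are the zeros of the residual $e(x,\beta)=x-P_\Omega[x-\beta(Hx+c)]$, where $\beta>0$ is arbitrary and the projection $P_\Omega$ satisfies

$$(v-P_\Omega[v])^T(x-P_\Omega[v])\le0,\quad\forall v\in\mathbb R^n,\ x\in\Omega.\tag{2}$$

He's projection and contraction (PC) method [1] moves along this residual. Liao and Wang [2] let its parameter vary:

$$x^{k+1}=x^k-\gamma\alpha_ke(x^k,\beta_k),\qquad\alpha_k=\frac{\|e(x^k,\beta_k)\|^2}{e(x^k,\beta_k)^T(I+\beta_kH)e(x^k,\beta_k)}.\tag{3}$$

They proved convergence when $\gamma\in(0,2)$, $(1+\tau_k)^{-1}\le\beta_{k+1}/\beta_k\le1+\tau_k$ and $\sum\tau_k<\infty$. In their experiments $\gamma=1.8$ and $\beta_k$ is doubled, halved or kept, which performs about as well as a well-chosen fixed parameter. They offer this rule as one of many possible ones. We ask how much better any other rule can be.

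Throughout, the spectrum of $H$ lies in $[1/\kappa,1]$ with $\kappa\ge2$; the upper bound is only a scaling. Arithmetic is exact. We consider all positive sequences with

$$\beta_{k+1}\le\rho\beta_k,\quad\forall k\ge0,\tag{4}$$

where $\rho>1$. The initial value, the decreases and the number of changes are unrestricted. Let $\mathcal N(\kappa,\rho)$ be the worst case, over all problems in all dimensions and all starting points, of the number of iterations that the *best* such sequence for that problem needs to halve $\|e(x,1)\|$. For $\gamma\in(1,2)$ we prove

$$c_\gamma\,\kappa\rho^{-2}\exp\left(-\sqrt{8\ln\rho\,\ln\kappa}\right)\ \le\ \mathcal N(\kappa,\rho)\ \le\ C_\gamma\max\{\kappa\rho^{-\omega},\kappa^{2/(2+\omega)}\}\ln\kappa,\tag{5}$$

where $\omega=1-\log_{1+\sqrt2}2=0.2135\ldots$ and $2/(2+\omega)=0.9035\ldots$. Thus a power of $\kappa$ can be saved exactly when the parameter may jump by a power of $\kappa$.

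The closest earlier work concerns acceleration by step sizes alone. Young [3] reached order $\sqrt\kappa$ for linear systems with Chebyshev steps. The silver steps of Altschuler and Parrilo [4] give order $\kappa^{1-\omega}$ for gradient descent, and Bok and Altschuler [5] extended this to projected and proximal gradient methods. These bounds do not apply to (3), where $\gamma\alpha_k$ is dictated by the iterate and $x^k$ may leave $\Omega$. Our exponent for (3) is larger than theirs. Its proof uses the silver recursion, the concatenation idea of Zhang and Jiang [6] and Grimmer, Shu and Wang [7], and the forward-backward envelope of Patrinos and Bemporad [8].

The classical lower bound for first-order methods has order $\sqrt\kappa$ [9]. Stronger bounds for predetermined gradient steps on smooth convex functions began with Ma and Chen [10] and now match the silver rate [11]. There the hard function may depend on the schedule. Here one quadratic problem, whose matrix has at most three distinct eigenvalues, defeats all sequences satisfying (4) at once. We know of no earlier lower bound above $\sqrt\kappa$ for this class of rules, and of no earlier upper bound below order $\kappa$ for (3) on general convex sets.

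Section 2 gives the example and the lower bound. Section 3 gives the new rule and the upper bound. Section 4 shows that the lower bound fails without constraints, and Section 5 lists what remains open.

We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_H^2=v^THv$, and $\mathbf 1$ for the vector of ones. The positive constants $c_\gamma,C_\gamma$ depend only on $\gamma$. We use (3) in the form

$$x^{k+1}=x^k-h_ku^k,\quad u^k=\frac{e(x^k,\beta_k)}{\beta_k},\quad r_k=\frac{\|u^k\|_H^2}{\|u^k\|^2},\quad h_k=\frac{\gamma}{1/\beta_k+r_k},\tag{6}$$

with $r_k=0$ if $u^k=0$. Other symbols are local to their sections.

## 2. A LOWER BOUND FOR RULES WITH BOUNDED GROWTH

In this section $\gamma\in(1,2)$. A long step requires a residual with almost no component in the top eigenspace of $H$. In our example, every step with $h_k\ge1$ releases some bounds and thereby creates such a component. Under (4), the steps leading up to a long step must amplify it.

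**The Example**

Put

$$m=1/\kappa,\quad d=\lceil\kappa\rceil,\quad\eta=d^{-1/2},\quad\delta=m\eta/8,\quad\sigma=m^2\eta/20,\quad\bar\sigma=\sqrt{1-\sigma^2}.$$

Note that $\sigma<0.01$. Write vectors as $v=(v_s,v_w,v_z)\in\mathbb R\times\mathbb R^d\times\mathbb R^d$, and introduce the rotated coordinates

$$v_a=\bar\sigma v_w-\sigma v_z,\qquad v_y=\sigma v_w+\bar\sigma v_z,\qquad\hat v=(v_s,v_a).$$

The problem and the starting point are

$$\begin{gathered}v^THv=\|v_y\|^2+m\|\hat v\|^2+\tfrac m2(v_s+\eta\mathbf 1^Tv_a)^2,\\ \Omega=\{x\mid x_w\ge0\},\qquad c=\big(1,(\delta,2\delta,\dots,d\delta),\eta\mathbf 1\big),\qquad x^0=0.\end{gathered}\tag{7}$$

The matrix $H$ acts as the identity on $v_y$ and has the eigenvalues $m$ and $2m$ on $\hat v$. Along the iteration, let

$$g^k=Hx^k+c,\quad q^k=g^k_w,\quad\nu^k=\max(q^k,0),\quad Y_k=\|u^k_y\|,\quad t_k=\sum_{j<k}h_j.$$

The first lemma describes the iterates for arbitrary positive parameters.

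**LEMMA 1.** *Suppose that $t_k\le\kappa/20$.*

*(i) There is $\ell_k\in[0,6\delta t_k]$ with the following properties. For $i\delta>\ell_k$, we have $x^k_{w,i}=0$ and $q^k_i=i\delta-\ell_k$, and $u^k_{y,i}$ does not depend on $i$. For $i\delta\le\ell_k$, we have $x^k_{w,i}\ge0\ge q_i^k$. Consequently,*

$$e(x^k,\beta)/\beta=u^k=g^k-(0,\nu^k,0),\quad\forall\beta>0.\tag{8}$$

*(ii) $\|\hat u^k-(1,0)\|\le\sigma+4mt_k\le1/4$ and $Y_k\le1+3t_k\le\kappa$. Consequently,*

$$Y_k^2/(Y_k^2+2)\le r_k\le2Y_k^2+2m.\tag{9}$$

*(iii) If also $t_{k+1}\le\kappa/20$, then $\ell_{k+1}\ge\ell_k+2\delta h_k$ and*

$$u_y^{k+1}=(1-h_k)u_y^k+\sigma(\nu^k-\nu^{k+1}),\qquad\|\nu^k-\nu^{k+1}\|\le mh_k\le1.\tag{10}$$

**PROOF.** Formula (8) follows from the first part of (i) by projecting coordinatewise. The bounds (9) follow from $\frac12\le\|\hat u^k\|^2\le2$. Statements (i) and (ii) hold for $k=0$ with $\ell_0=0$ and $u^0=(1,0,\eta\mathbf 1)$. Assume them for $k$, and let $t_{k+1}\le\kappa/20$.

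Put $\zeta=\frac12(u^k_s+\eta\mathbf 1^Tu^k_a)$. Since $g^{k+1}=g^k-h_kHu^k$ and $v_w=\bar\sigma v_a+\sigma v_y$, we have

$$q^{k+1}=q^k-h_k\big(m\min(q^k,0)+\chi\big),\qquad\chi=8\delta\bar\sigma\zeta\mathbf 1+(1-m)\sigma u^k_y.$$

By (ii), $|\zeta-\frac12|\le\sqrt2/8$ and $\sigma Y_k\le0.4\delta$. Hence $2\delta\le\chi_i\le6\delta$ for all $i$.

If $i\delta\le\ell_k$, then $q_i^{k+1}=(1-mh_k)q_i^k-h_k\chi_i<0$, and $x_{w,i}$ does not decrease. The other indices include $d$, because $\ell_k\le0.3\kappa\delta$. For them $x_{w,i}$ stays zero and $\chi_i$ has a common value $\chi_*$. Set $\ell_{k+1}=\ell_k+h_k\chi_*$. This gives the assertions of (i) about $x^{k+1}$ and $q^{k+1}$, and hence (8) for $k+1$.

Moreover, $0\le\nu_i^k-\nu_i^{k+1}\le6\delta h_k$, so (8) yields (10). For $i\delta>\ell_{k+1}$ we have $\nu_i^k-\nu_i^{k+1}=h_k\chi_*$, so these components of $u_y^{k+1}$ are again equal. This proves (i) and (iii).

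By (8) and (10),

$$\|\hat u^{k+1}-\hat u^k\|\le2mh_k\|\hat u^k\|+mh_k\le4mh_k.$$

Finally, $|1-h_k|Y_k\le Y_k+2h_k$. This is clear if $h_k\le2$ or $Y_k\le2$. Otherwise $h_k\le2/r_k\le2+4/Y_k^2$ gives $(h_k-2)Y_k\le2$. By (10), $Y_{k+1}\le Y_k+3h_k$, which completes (ii). ∎

We can now bound every step of the method.

**THEOREM 1.** *Let $\gamma\in(1,2)$, $\kappa\ge2$ and $\rho>1$. Apply (3) to (7) with any positive sequence satisfying (4). Then $\|e(x^k,\beta)\|>\frac12\|e(x^0,\beta)\|$ for all $\beta>0$ and all*

$$k\le\frac{(\gamma-1)^2}{40000}\,\kappa\rho^{-2}\exp\left(-\sqrt{8\ln\rho\,\ln\kappa}\right).\tag{11}$$

**PROOF.** Let $B=2000/(\gamma-1)^2$. It suffices to prove

$$t_k\le\kappa/20\quad\Longrightarrow\quad h_k\le B\rho^2\exp\left(\sqrt{8\ln\rho\,\ln\kappa}\right).\tag{12}$$

Indeed, induction then gives $t_k\le\kappa/20$ throughout the range (11). Lemma 1 gives $\|u^k\|\ge3/4>\|u^0\|/2$ there, and (8) applies.

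Fix $k$ with $t_k\le\kappa/20$ and write $h=h_k$. We may assume that $B\rho^J\le h<B\rho^{J+1}$ for an integer $J\ge2$. By (6), $1/\beta_k\le2/h$ and $m\le r_k\le2/h$. Put $\bar Y=3/\sqrt h$. Then $\sigma\le m\le\bar Y$, and (9) gives $Y_k\le\bar Y$.

We claim that

$$Y_{k-i}\le\bar Y\quad\text{and}\quad h_{k-i}-1\ge55\rho^{J-i},\qquad1\le i\le\min(J,k).\tag{13}$$

Let $j=k-i$ and assume inductively that $Y_{j+1}\le\bar Y$. By (4), $1/\beta_j\le2\rho^i/h\le2/B$. Since $r_j\le1$,

$$h_j\ge\gamma/(1+2/B)\ge(\gamma+1)/2>1.$$

From (10) we get

$$(h_j-1)Y_j\le Y_{j+1}+\sigma\le2\bar Y.\tag{14}$$

Thus $Y_j^2\le16\bar Y^2/(\gamma-1)^2\le0.072$. Now (6) and (9) give

$$1/h_j\le1/\beta_j+2Y_j^2+2m\le6/B+0.144<1/3.$$

Inserting $h_j\ge3$ in (14) improves the estimate to $Y_j\le\bar Y$. Using (9) once more, we obtain $1/h_j\le(2\rho^i+22)/h\le24\rho^i/h$. Therefore

$$h_j-1\ge\tfrac23h_j\ge h/(36\rho^i)\ge55\rho^{J-i},$$

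which proves (13). Since $Y_0=\bar\sigma>\bar Y$, it also follows that $k>J$.

Now take $j=k-J$. Since $h_j\ge1$, the interval $(\ell_j,\ell_{j+1}]\subset(0,d\delta)$ contains two consecutive multiples $l\delta$ and $(l+1)\delta$. By Lemma 1(i) and (10),

$$u^{j+1}_{y,l+1}-u^{j+1}_{y,l}=\sigma(\nu^j_{l+1}-\nu^j_l)=\sigma\delta\ge\frac1{320\kappa^4}.$$

These two components of $\nu$ vanish at the iterates $j+1,\dots,k$. Each intervening step, of size $h_{k-i}$, therefore multiplies the difference by exactly $1-h_{k-i}$. Hence

$$0.1>\sqrt2\,Y_k\ge\sigma\delta\prod_{i=1}^{J-1}(h_{k-i}-1)\ge\frac{55}{320}\,\kappa^{-4}\rho^{J(J-1)/2}.$$

So $\rho^{J(J-1)/2}\le\kappa^4$, and $(J-1)\ln\rho\le\sqrt{8\ln\rho\ln\kappa}$. Together with $h<B\rho^{J+1}$, this proves (12). ∎

**REMARK 1.** The example depends only on $\kappa$. With $\rho=2$, Theorem 1 covers the implemented rule of [2] for every $\beta_0$, every balancing threshold and every cutoff $k_{\max}$, including $k_{\max}=\infty$. It also covers rules that use trial projections or random choices, provided the accepted parameters satisfy (4).

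## 3. A SELF-ADAPTIVE RULE WITH LARGE JUMPS

In this section $\gamma\in[1,2)$. Long steps cannot simply be prescribed, because $h_k$ falls short of its nominal value $\gamma\beta_k$ by an amount that depends on the iterate. Our rule makes up each shortfall with short steps. The analysis shows that large shortfalls force the residual to decrease.

Put

$$\theta=\sqrt2-1,\quad\lambda=2+\theta,\quad T_j=5\lambda^j,\quad b=\frac{2-\gamma}5,\quad p=\lceil3/b\rceil,\quad N=52p^2(p+1).$$

A *run* is a finite sequence of consecutive iterations of (3). Its *length* is $\sum h_k/b$.

**A Recursive Self-Adaptive Rule**

A cycle of level $0$ consists of $N$ iterations with $\beta_k=b$. A cycle of level $j+1$ is performed as follows.

STEP 1. Perform a cycle of level $j$.

STEP 2. Perform one iteration with $\beta_k=b\theta T_j/\gamma$.

STEP 3. Perform a cycle of level $j$.

STEP 4. While the length accumulated since the start of Step 1 is less than $T_{j+1}$, perform a cycle of level $0$.

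The method repeats cycles of a fixed level $J\ge0$.

**REMARK 2.** All parameters lie in $[b,b\lambda^J]$. Up to any finite stopping time, the method is therefore an instance of the scheme of [2] with $1+\tau_k=\lambda^J$. For $J=0$ it is the PC method with a fixed parameter.

In the lemmas and proofs of this section we replace $(H,c,\beta_k)$ by $(bH,bc,\beta_k/b)$, which leaves the iterates unchanged. The spectrum then lies in $[\mu,b]$ with $\mu=b/\kappa$ and $b\le1/5$. Cycles of level $0$ use $\beta_k=1$, all iterations have $\beta_k\ge1$ and $h_k\ge5/6$, and the length of a run is $\sum h_k$.

Let $\langle v,w\rangle=v^T(I-H)w$, with norm $|\cdot|$, so that $\|v\|^2=|v|^2+\|v\|_H^2$. Write $e_x=e(x,1)$ and $f(x)=\frac12x^THx+c^Tx$. The envelope of [8] is

$$\varphi(x)=f(x)-(Hx+c)^Te_x+\tfrac12\|e_x\|^2=f(x-e_x)+\tfrac12|e_x|^2.$$

The next lemma shows that the directions for all $\beta\ge1$ are approximate gradients of this one function.

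**LEMMA 2.** *Let $\beta\ge1$, $u=e(x,\beta)/\beta$ and $\Lambda=\|e_x\|^2-\|u\|^2$. Then $\|u\|\le\|e_x\|\le\beta\|u\|$, and for all $z$,*

$$\varphi(z)\ge\varphi(x)-\tfrac{\beta-1}2\Lambda+\langle u,z-x\rangle+\tfrac12|e_z-u|^2+\tfrac12\|z-x-e_z+u\|_H^2.\tag{15}$$

**PROOF.** Let $g=Hx+c$, $\bar x=x-\beta u$, $\tilde x=x-e_x$ and $\tilde z=z-e_z$. By (2),

$$g^T(\tilde z-\bar x)\ge u^T(\tilde z-\bar x),\qquad g^T(\bar x-\tilde x)\ge e_x^T(\bar x-\tilde x).$$

For $z=x$ their sum gives

$$0\ge(u-e_x)^T(\beta u-e_x)\ge(\|u\|-\|e_x\|)(\beta\|u\|-\|e_x\|),$$

which proves the first assertion. For general $z$, their sum and $2e_x^Tu\le\|e_x\|^2+\|u\|^2$ give

$$\begin{aligned}\varphi(z)-\varphi(x)&=g^T(\tilde z-\tilde x)-\tfrac12\|e_x\|^2+\tfrac12\|\tilde z-x\|_H^2+\tfrac12|e_z|^2\\&\ge-\tfrac{\beta-1}2\Lambda+u^T(\tilde z-x)+\tfrac12\|u\|^2+\tfrac12\|\tilde z-x\|_H^2+\tfrac12|e_z|^2.\end{aligned}$$

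Split the second and third terms by $I=(I-H)+H$ and complete the squares. ∎

Taking $\beta=1$ shows that $\varphi$ is convex and has the $1$-Lipschitz gradient $e_x$ with respect to $\langle\cdot,\cdot\rangle$. For a run of length $T$ from $x$ to $y$, define

$$Q=\inf_z\left\{|x-z|^2-|y-z|^2+2T(\varphi(z)-\varphi(y))\right\}.\tag{16}$$

We say that the run has *reserve* $E\ge0$ if $Q\ge(T^2+E)\|e_y\|^2$. This is a variant of the primitive schedules of [6].

**LEMMA 3.** *Every cycle of level $0$ has reserve $0$.*

**PROOF.** Denote its iterates by $x_0,\dots,x_N$, and put

$$e_j=e_{x_j},\quad\varphi_j=\varphi(x_j),\quad\Delta_j=e_j-e_{j+1},\quad d_j=|\Delta_j|^2,\quad\delta_j=|e_j|^2-|e_{j+1}|^2.$$

Here $5/6\le h_j\le2-5b$. Let $S_a$ and $Q_a$ be the length and the quantity (16) of the run from $x_a$ to $x_N$. We estimate $Q_a$, pass from $Q_a$ to $Q_0$, and then choose $a$.

*One step.* Write $h=h_j$. Adding (15) for the pair $x_j,x_{j+1}$ in both orders gives $h\langle\Delta_j,e_j\rangle\ge d_j+\|he_j-\Delta_j\|_H^2$. Hence

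$$\delta_j\ge\frac{2-h}hd_j+\frac2h\|he_{j+1}+(h-1)\Delta_j\|_H^2.$$

Also $\|\Delta_j\|_H^2\le\frac b{1-b}d_j\le\frac{2-h}4d_j$. With the Cauchy–Schwarz inequality, these estimates yield

$$\delta_j\ge\tfrac52b\,d_j,\qquad\|e_{j+1}\|_H^2\le\frac{2+(h-1)^2}{4h}\,\delta_j\le\tfrac23\delta_j.\tag{17}$$

*The steps after $a$.* Let $a\ge1$ with $a+p\le N/2$, and put $t_j=\sum_{a\le i<j}h_i$. By (15),

$$|x_j-z|^2-|x_{j+1}-z|^2\ge2h_j(\varphi_j-\varphi(z))-h_j^2|e_j|^2,$$

$$2(\varphi_j-\varphi_{j+1})\ge2h_j\langle e_j,e_{j+1}\rangle+d_j\ge h_j(|e_j|^2+|e_{j+1}|^2)-d_j.$$

Sum the first inequality and insert the second. The identity

$$h_jt_j|e_j|^2+h_jt_{j+1}|e_{j+1}|^2=t_{j+1}^2|e_{j+1}|^2-t_j^2|e_j|^2+t_jt_{j+1}\delta_j$$

then gives

$$Q_a\ge\sum_{j=a}^{N-1}\left[2t_{j+1}(\varphi_j-\varphi_{j+1})-h_j^2|e_j|^2\right]\ge S_a^2|e_N|^2+\sum_{j=a}^{N-1}t_{j+1}(t_j\delta_j-d_j).$$

In the last sum, a term with $j<a+p$ is at least $-2pd_j$. For $j\ge a+p$ we have $t_j\ge5/(2b)>12$, so (17) gives $t_j\delta_j\ge6d_j$, and the term is at least $d_j$. The final term is at least $\frac56t_Nt_{N-1}\delta_{N-1}\ge\frac57S_a^2\delta_{N-1}\ge S_a^2\|e_N\|_H^2$. Therefore

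$$Q_a\ge S_a^2\|e_N\|^2+\sum_{j=a+p}^{N-2}d_j-2p\sum_{j=a}^{a+p-1}d_j.\tag{18}$$

*The steps before $a$.* Let

$$\psi(v)=\sup_z\{\varphi_N+\langle v,z-x_N\rangle-\varphi(z)\}\ge0.$$

The conjugate of a convex function with $1$-Lipschitz gradient is $1$-strongly convex [12, Chapter 5]. Thus $\psi-\frac12|\cdot|^2$ is convex. Put $\bar e_j=(x_j-x_N)/S_j$, a convex combination of $e_j,\dots,e_{N-1}$. Then $S_j\bar e_j\in\partial\psi(e_j)$ and

$$Q_j/S_j^2=|\bar e_j|^2-2\psi(\bar e_j)/S_j.$$

For $j<a$, let $v_j=e_j-\bar e_{j+1}$ and $s_j=h_j/S_j\le4b/5$, so that $\bar e_j=\bar e_{j+1}+s_jv_j$. On the segment from $\bar e_{j+1}$ to $e_j$, the slope of $\psi-\frac12|\cdot|^2$ in the direction $v_j$ is at most $\langle S_j\bar e_j-e_j,v_j\rangle$. Hence

$$\psi(\bar e_j)-\psi(\bar e_{j+1})\le h_j\langle\bar e_j,v_j\rangle-\tfrac12s_j(2-s_j)|v_j|^2.$$

Since $|\bar e_j|^2-|\bar e_{j+1}|^2=2s_j\langle\bar e_j,v_j\rangle-s_j^2|v_j|^2$ and $\psi\ge0$, we obtain

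$$\frac{Q_j}{S_j^2}-\frac{Q_{j+1}}{S_{j+1}^2}\ge\frac{h_j(2-h_j-s_j)}{S_j^2}|v_j|^2\ge\frac{3b}{S_0^2}|v_j|^2.\tag{19}$$

Moreover, $\Delta_j=v_j-(1-s_{j+1})v_{j+1}$ for $j\le a-2$, so $\sum_{j\le a-2}d_j\le4\sum_{j<a}|v_j|^2$.

*The choice of $a$.* Let $D=\sum_{j=0}^{N-2}d_j$ and $D_a=\sum_{j=a-1}^{a+p-1}d_j$. We have $1\le S_0/S_a\le5$ and $3b/4\ge2/p$. Thus (18) and (19) give

$$Q_0-S_0^2\|e_N\|^2\ge\frac2p(D-D_a)-50pD_a.$$

The values $a=1+i(p+1)$, $0\le i<26p^2$, are admissible and give sums $D_a$ over disjoint ranges. One of them has $D_a\le D/(26p^2)$, and then the right-hand side is nonnegative. ∎

The next lemma turns the shortfall $\gamma\beta-h$ of a long step into reserve.

**LEMMA 4.** *Suppose that a run of length $S$ and reserve $E_1$ is followed by one iteration with parameter $\beta\ge1$ and step $h$, and then by a run of length $T$ and reserve $E_2$. If $\gamma\beta\le\theta\min(S,T)$, the whole run has reserve $E_1+E_2+\gamma\beta-h$. If the middle iteration is absent, it has reserve $E_1+E_2$.*

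**PROOF.** Let the middle iteration go from $y$ to $y'=y-hu$, with quotient $r$ in (6), and let the second run end at $w$. Let $Q_1,Q_2,Q$ be the quantities (16) of the two runs and of the whole. Put

$$R=S+h+T,\quad v=(y'-w)/T,\quad X=|u-v|^2,\quad\Gamma=Q_2/T^2,$$

$$D=\varphi(y)-\varphi(w),\quad\Lambda=\|e_y\|^2-\|u\|^2,\quad W=(\beta-1)\Lambda.$$

Take $z=w$ and $z=y$ in the definition of $Q_2$, and apply (15) to $y$ and $w$. This gives, respectively,

$$\begin{aligned}\Gamma&\le|v|^2,\\2D&\ge T\Gamma+(T+h)|v|^2+h|u|^2-hX,\\2D&\le W+(T+2h)|u|^2+T|v|^2-TX.\end{aligned}$$

With $Z=|u|^2-\Gamma+W/(T+h)$, they imply $0\le(T-h)X\le(T+h)Z$. In particular $Z\ge0$, and so

$$\|e_w\|^2\le\Gamma\le|u|^2+\Lambda\le\|e_y\|^2.\tag{20}$$

Since $h\le\theta\min(S,T)$ and $\theta(1+\theta)=1-\theta$, we also have $hX\le SZ$. Hence $2D\ge(2T+h)\Gamma+h|u|^2-SZ$.

By (15), $|y-z|^2-|y'-z|^2\ge2h(\varphi(y)-\varphi(z))-hW-h^2|u|^2$ for all $z$. Adding the inequalities that define $Q_1$ and $Q_2$, we get

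$$\begin{aligned}Q&\ge Q_1+T^2\Gamma+2(S+h)D-h^2|u|^2-hW\\&\ge Q_1+R^2\Gamma-S^2|u|^2-W\left(h+\frac{S(S+h)}{T+h}\right).\end{aligned}$$

The last product is at most $(2\theta^2+\theta)S^2\Lambda\le\frac45S^2\Lambda$. Since $\|e_y\|^2-|u|^2=\Lambda+r\|u\|^2$ and $r\le1/5$,

$$Q\ge R^2\Gamma+E_1\|e_y\|^2+S^2\left(\tfrac15\Lambda+r\|u\|^2\right)\ge R^2\Gamma+(E_1+S^2r)\|e_y\|^2.$$

Now use $R^2\Gamma\ge(R^2+E_2)\|e_w\|^2$, inequality (20), and $\gamma\beta-h=h\beta r\le S^2r$. If the middle iteration is absent, the same argument applies with $h=0$, $u=e_y$ and $W=\Lambda=0$. ∎

We state the resulting complexity in the original scaling.

**THEOREM 2.** *Let $\gamma\in[1,2)$, $\rho>1$ and $0<\epsilon\le1/2$. Put $K=\min\{\rho,\kappa^{1/(2+\omega)}\}$ and $J=\lfloor\log_\lambda K\rfloor$. For every problem (1) with spectrum in $[1/\kappa,1]$ and every $x^0$, the rule of level $J$ satisfies $1/\rho\le\beta_{k+1}/\beta_k\le\rho$. It reaches $\|e(x^k,1)\|\le\epsilon\|e(x^0,1)\|$ within*

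$$C_\gamma\,\kappa K^{-\omega}\ln(\kappa/\epsilon)$$

*iterations.*

**PROOF.** The bound on the ratios follows from Remark 2. We pass to the scaled problem. By the first assertion of Lemma 2 with $\beta=1/b$, it suffices to reduce $\|e_x\|$ by the factor $b\epsilon$.

Induction on $j$ shows that a cycle of level $j$ has length between $T_j$ and $NT_j$. Here we use $T_{j+1}=(2+\theta)T_j$ and the fact that Step 4, when needed, overshoots its target by at most $2N$. By Lemmas 3 and 4, every cycle has reserve $E$, the sum of the shortfalls of all executions of Step 2 within it.

Consider a cycle of level $J$ from $x$ to $w$, with length $R$ and $I$ iterations. Each execution of Step 4 adds at most $1+(\gamma\beta-h)$ cycles of level $0$, where $\gamma\beta-h$ is the corresponding shortfall. Together with $h_k\ge5/6$, this gives

$$I\le N(3\cdot2^J+E),\qquad I\le2NT_J.\tag{21}$$

Taking $z=x$ in (16) and using convexity, we get

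$$(R^2+E)\|e_w\|^2\le2R(\varphi(x)-\varphi(w))-|x-w|^2\le R^2\|e_x\|^2.\tag{22}$$

Let $\xi=\min\{1,\ln(\|e_x\|^2/\|e_w\|^2)\}\ge0$, with $\xi=1$ if $e_w=0$. If $\xi<1$, then (22) gives $E\le2R^2\xi$. If $\xi=1$, we use the second bound in (21). In both cases,

$$I\le C_\gamma(2^J+T_J^2\xi).\tag{23}$$

It remains to count the cycles. Let $\Phi=\varphi-\varphi(x^*)$ and $v=x-x^*-e_x$. Applying (15) to $x$ and $x^*$ in both orders gives, for every $x$,

$$\tfrac25\|e_x\|^2\le\Phi(x)\le\tfrac12|e_x|^2+\langle e_x,v\rangle-\tfrac12\|v\|_H^2\le\|e_x\|^2/\mu.$$

By (22), each cycle therefore satisfies $(1+\mu T_J/2)\Phi(w)\le\Phi(x)$. The required reduction is reached after at most $C_\gamma(1+\kappa/T_J)\ln(\kappa/\epsilon)$ cycles. Up to the first cycle whose endpoint achieves it, the numbers $\xi$ sum to at most $1+2\ln(1/(b\epsilon))$. By (23), the total number of iterations is at most

$$C_\gamma\left(\kappa(2/\lambda)^J+\lambda^{2J}\right)\ln(\kappa/\epsilon).$$

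Finally, $(2/\lambda)^J=\lambda^{-\omega J}\le\lambda K^{-\omega}$ and $\lambda^{2J}\le K^2\le\kappa K^{-\omega}$. ∎

Theorems 1 and 2 prove (5). Taking logarithms gives the following.

**COROLLARY 1.** *Let $\gamma\in(1,2)$ and $\rho=\rho(\kappa)>1$. As $\kappa\to\infty$, we have $\ln\mathcal N(\kappa,\rho)/\ln\kappa\to1$ if and only if $\ln\rho/\ln\kappa\to0$.*

## 4. THE UNCONSTRAINED CASE

We now show that the constraints are essential in Theorem 1. The rule below realizes Chebyshev-type steps [3] in increasing order.

**THEOREM 3.** *Let $\Omega=\mathbb R^n$, $\gamma\in(1,2)$, $\rho>1$ and $0<\epsilon\le1/2$. There is a rule satisfying (4) that reduces the residual by the factor $\epsilon$ within $C\sqrt\kappa\ln(1/\epsilon)$ iterations, where $C$ depends only on $\gamma$ and $\rho$.*

**PROOF.** Here $u^k=Hx^k+c$, so $r_k$ is known before $\beta_k$ is chosen. If $\gamma a>r_k$, the choice $\beta_k=1/(\gamma a-r_k)$ gives $u^{k+1}=(I-H/a)u^k$. Put

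$$A=\frac{7\rho}{(\gamma-1)(\rho-1)},\quad p=\lceil A\sqrt\kappa\rceil,\quad\phi_j=\frac{j\pi}{2p},\quad a_j=\sin^2\phi_j,\quad P_j(t)=\prod_{i=j}^p\left(1-\frac t{a_i}\right).$$

A *sweep* uses $a=a_p,a_{p-1},\dots$ until the residual has been halved. Comparing zeros and the value at $0$ gives

$$P_1(\sin^2\phi)=\frac{\sin(2p\phi)\cos\phi}{2p\sin\phi}.$$

For $t\ge a_j$ we have

$$\prod_{i<j}\left(\frac t{a_i}-1\right)\ge\prod_{i<j}\frac{\sin\phi_{j-i}\sin\phi_{j+i}}{\sin^2\phi_i}=\prod_{i<j}\frac{\sin\phi_{2j-i}}{\sin\phi_i}\ge1,$$

because $\phi_i\le\phi_{2j-i}\le\pi-\phi_i$. Therefore

$$tP_j(t)^2\le tP_1(t)^2\le1/(4p^2),\qquad a_j\le t\le1.\tag{24}$$

In particular, the sweep ends at the latest when $a_j\le1/\kappa$, which holds for $j=1$.

Suppose that the sweep has not ended after step $k$, which used $a_j$. Then $1/p^2\le a_j/A^2$, and hence $a_{j-1}\ge(1-\pi/A)a_j$. By (24), the eigenvalues in $[a_j,1]$ contribute at most $1/p^2$ to $r_{k+1}$. The other spectral weights have been multiplied by the decreasing function $(1-t/a_j)^2$. Their mean has therefore not increased, and it is at most $\bar r=\min(r_k,a_j)$. Thus $r_{k+1}\le\bar r+a_j/A^2$, and

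$$\gamma a_{j-1}-r_{k+1}\ge\gamma a_j-\bar r-7a_j/A\ge(\gamma a_j-\bar r)/\rho\ge1/(\rho\beta_k).$$

So the next parameter is positive and satisfies (4).

The first parameter of a sweep is $1/(\gamma-r_k)\le1/(\gamma-1)$. Between sweeps, take $\beta_k=\rho\beta_{k-1}$ as long as this is smaller than $1/(\gamma-r_k)$. These extra steps have $h_k<1$ and do not increase the residual. All parameters are at least $1/\gamma$, so there are at most $\log_\rho(\gamma/(\gamma-1))$ extra steps per sweep. Finally, $\lceil\log_2(1/\epsilon)\rceil$ sweeps suffice. ∎

**REMARK 3.** Chebyshev steps taken in monotone order are known to be unstable under rounding errors [13]. In (7), the release of bounds plays the role of those errors in exact arithmetic.

## 5. CONCLUDING REMARKS

For $\gamma\in(1,2)$, no rule with a bounded growth factor improves the worst-case exponent of a well-chosen fixed parameter. The exponent can be lowered by removing the constraints or by allowing polynomially large jumps. Our constants are large, and we make no claim about the practical efficiency of the new rules.

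Three questions remain open. We do not know whether the subpolynomial loss in (11) is necessary, or whether the exponent $2/(2+\omega)$ is optimal. The proof of Theorem 1 also uses $\gamma>1$ in (14), and it does not cover $\gamma\le1$.
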